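# Learning Low-Rank Quantum States from an Optimal Number of Clifford Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random Clifford measurement bases are needed to learn a $d$-dimensional quantum state of rank $r$: the answer is $\Theta(r\log d)$. This many bases identify any fixed rank-$r$ state exactly, among all states, through a convex program. Conversely, $\Omega(r\log(d/r))$ Clifford bases are necessary even for an adaptive learner with unlimited copies. We also show that $O(r\log d)$ bases suffice for every accuracy $\epsilon$, using $O(dr^2\log d/\epsilon^2)$ copies and no assumption on the spectrum. For inverse-polynomial $\epsilon$, the reconstruction takes time nearly linear in $dr^2$.

## 1 Introduction

### 1.1 Setup

Let $\rho$ be an unknown state on $n$ qubits, that is, a positive semidefinite $d\times d$ matrix of trace one, where $d=2^n$. Suppose its rank is at most $r$. Measuring a copy of $\rho$ in an orthonormal basis $U=(u_1,\dots,u_d)$ returns outcome $b$ with probability

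$$p_{U,b}=u_b^*\rho\,u_b,\qquad b=1,\dots,d. \tag{1}$$

A *Clifford basis* is the joint eigenbasis of a maximal commuting family of Pauli matrices. The learner selects $k$ such bases, also called *settings*, and measures $N$ copies in each. We ask how small $k$ can be. The question arises in several places.

**State learning.** Clifford measurements have small circuits. On many devices, loading a new circuit costs much more than repeating one, so $k$ is a resource separate from the number of copies $kN$.

**Classical shadows.** Shadow estimation [1] uses a new random basis for every copy. If the bases are reused, their randomness leaves an error in the usual linear estimator that no number of repetitions removes [2].

**Structured matrix sensing.** Each basis provides $d$ rank-one projections, which can be applied to a vector by one fast transform. Stabilizer vectors have been proposed as a model structured ensemble for phase retrieval and low-rank recovery [3].

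### 1.2 Our contributions

Counting parameters gives $k=\Omega(r)$, and five unrestricted bases determine every pure state [4]. For Clifford measurements, Cho and Kim [5] recently achieved accuracy $\epsilon$ with $\widetilde O(r)$ settings, which matches the counting bound up to polylogarithmic factors. This leaves open the true number of settings, and whether it must grow with the accuracy. We answer both questions.

1. Any fixed rank-$r$ state is determined *exactly* by $O(r\log d)$ random Clifford bases (Theorem 3). The proof applies to every ensemble whose shadow variance is bounded by the squared Frobenius norm.
2. The logarithm is necessary (Theorem 5). Independent uniform Clifford bases require $k=\Omega(r\log d)$ at every rank. Adaptively chosen ones require $k=\Omega(r\log(d/r))$.
3. With finitely many copies, $O(r\log d)$ bases suffice for every $\epsilon$, including for states that are only close to rank $r$ (Corollary 7).

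| Method or bound | Settings | Copies |
|---|---|---|
| Projected least squares, mutually unbiased bases [6] | $d+1$ | $O(dr^2\log d/\epsilon^2)$ |
| Shadow bootstrapping [5] | $\widetilde O(r)$ | $\widetilde O(dr^2/\epsilon^2)$ |
| Corollary 7 **[this paper]** | $O(r\log d)$, for every $\epsilon$ | $O(dr^2\log d/\epsilon^2)$ |
| Earlier lower bounds | $\Omega(r)$ | $\Omega(dr^2/\epsilon^2)$, nonadaptive [7] |
| Theorem 5 **[this paper]** | $\Omega(r\log(d/r))$, adaptive | unlimited |

*Table 1: Learning a rank-$r$ state to trace-norm error $\epsilon$ from Clifford bases. Here $\widetilde O$ hides polylogarithmic factors.*

Our guarantees hold for each fixed state, with high probability over the bases. We do not claim that one draw works for all states. The copy bound is a factor $\log d$ above the lower bound. We remove this factor when the nonzero eigenvalues are large compared with $\epsilon$, in particular for pure states with $\epsilon\le 1/n$.

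### 1.3 Techniques

The data consist of $kd$ numbers but only $k$ independent bases, which is too few for a union bound over low-rank matrices. One can instead use fresh bases to estimate the current residual in spectral norm. That costs $r\log d$ bases each time the error is halved. However, the component of the residual in a *known* rank-$O(r)$ tangent space can be estimated from only $O(r)$ bases. Both of our upper bounds use this fact to pay the logarithm once.

For exact recovery, we build a dual certificate by a golfing scheme [8] that takes one basis at a time. Its steps have constant length while the residual is large, and are proportional to the residual afterwards. A single hyperbolic-cosine potential controls both phases.

With finite data, the learner has to find the tangent space. This calls for an approximate *head projection* [9] of the residual. We show that its cost at error level $s_j=2^{-j}s_0$ is $O(r+\omega_j^2\log d)$ bases, where $\omega_js_j$ bounds the mass of $\rho$ outside the range of the current estimate. A single $\omega_j^2$ can be of order $r$, but $\sum_j\omega_j^2=O(r)$ for every spectrum. Hence $J$ halvings cost $O(r(J+\log d))$ bases.

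For the lower bound, we hide a random stabilizer code of dimension about $r$. Each Clifford basis reveals on the order of $1/r$ of its generators, however the basis is chosen.

## 2 Related Work

Tomography from few bases is well studied when the bases are unrestricted [4, 10]. Another line of work recovers low-rank matrices from *independent vectors* drawn from designs or Clifford orbits [3, 11, 12]. Those results use at least $rd$ independent vectors and do not cover the dependent vectors of a few bases.

The closest work is that of Cho and Kim [5], who combine truncated matrix estimates and rank truncation in a bootstrapping procedure. Their result allows shallow circuits, whereas our finite-copy results use the third moments of global Clifford bases. Frobenius-norm variance bounds for shallow ensembles are proved in [13], and minimax rates in the number of copies in [14]. Recovery of a stabilizer group from random Clifford bases is analyzed in [15]. Our results show that, in number of settings, stabilizer code states are the hardest low-rank states up to a constant. Gross [8] used stabilizer states in a similar way to bound the number of individual Pauli observables.

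Several of our tools have earlier sources. Golfing with unequal batches appears in [8, 16], and the extra logarithm in matrix completion was recently removed by a different certificate [17]. The hyperbolic-cosine potential for vector martingales is due to Pinelis [18], and Lemma 11 is a randomized Kaczmarz argument [19]. Matrix mean estimation by spectral truncation is due to Minsker [20].

Soltani and Hegde [21] analyzed trace-corrected gradient steps on fresh Gaussian rank-one samples, with head projections applied to an implicitly stored gradient. Algorithm 2 uses both devices. Stagewise recovery without a condition number appears in [22], and holdout reuse by description length in [23].

## 3 Main Results

### 3.1 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The matrix $Z_{(q)}$ is a best rank-$q$ approximation of a Hermitian $Z$, obtained by truncating its eigendecomposition. The eigenvalues of $\rho$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\tau=\sum_{i>r}\lambda_i$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

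For a basis $U$ and an orthogonal projector $P$, define

$$\mathcal D_U(Z)=\sum_b(u_b^*Zu_b)\,u_bu_b^*,\qquad \mathcal T_P(Z)=Z-(I-P)Z(I-P).$$

Both are orthogonal projections on the space of Hermitian matrices, and

$$\|\mathcal T_P(Z)\|_F^2\le 2\operatorname{tr}(PZ^2)\le 2\operatorname{rank}(P)\,\|Z\|^2. \tag{2}$$

Knowing the probabilities (1) is the same as knowing $\mathcal D_U(\rho)$. Its empirical version from $N$ copies is $\widehat D_U=\sum_b\hat p_{U,b}u_bu_b^*$. The map $\operatorname{clip}_\gamma$ moves each eigenvalue of a Hermitian matrix to the nearest point of $[-\gamma,\gamma]$.

**Definition 1 (Shadow variance condition).** A distribution over bases satisfies SV$(v)$, where $v\ge1$, if there are linear maps $\mathcal G_U$ such that, for every Hermitian $Z$, the matrix $\mathcal G_U(Z)$ is Hermitian and diagonal in $U$, and

$$\mathbb E\,\mathcal G_U(Z)=Z,\qquad \mathbb E\,\mathcal G_U(Z)^2\preceq v\|Z\|_F^2\,I.$$

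In other words, reporting $u_b^*\mathcal G_U(Z)u_b$ on outcome $b$ estimates $\operatorname{tr}(\rho Z)$ without bias and with second moment at most $v\|Z\|_F^2$, for every state.

**Definition 2 (Head projection).** A head projection maps a Hermitian $M$ to an orthogonal projector $W=\mathcal H(M)$ of rank at most $4r$ with $\|(I-W)M\|\le 2\sigma_{4r+1}(M)$. Here $\sigma_i$ is the $i$-th singular value, taken to be zero for $i>d$.

An exact eigendecomposition provides such a map. A faster one is given in Section 4.3.

### 3.2 Algorithms and theoretical results

Our first estimator is least squares over the set of states.

> **Algorithm 1: Convex fit**
>
> **Input:** bases $U_1,\dots,U_k$ and data $\widehat D_{U_1},\dots,\widehat D_{U_k}$.
>
> **Return:** a state $\tilde\rho$ minimizing $F(\sigma)=\sum_t\|\mathcal D_{U_t}(\sigma)-\widehat D_{U_t}\|_F^2$.

All proofs are in the appendix.

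**Theorem 3 (Exact recovery).** *Fix a Hermitian $X$ of rank at most $r$ and $\delta\in(0,1)$. Draw $k\ge Cvr\log(2vd/\delta)$ independent bases from a distribution satisfying SV$(v)$. With probability at least $1-\delta$, every Hermitian $X'$ satisfies*

$$\|X'-X\|_F\le \frac{Cv^{3/2}d^3}{\delta}\Big(\max_t\|\mathcal D_{U_t}(X'-X)\|_F+\big(\|X'\|_1-\|X\|_1\big)_+\Big). \tag{3}$$

Thus $X$ is the unique matrix of least trace norm that fits its exact data. All states have trace norm one, so Algorithm 1 returns a rank-$r$ state exactly when given the probabilities (1).

The next theorem verifies the hypothesis for Clifford bases and accounts for sampling noise. Define the trace-corrected residual

$$\widehat G_U(X)=(d+1)\big(\widehat D_U-\mathcal D_U(X)\big)-(1-\operatorname{tr}X)\,I.$$

**Theorem 4 (Verifying SV).** *A uniformly random Clifford basis satisfies SV$(3)$. Moreover, for every state $\rho$ and fixed Hermitian $X$,*

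$$\mathbb E\,\widehat G_U(X)=\rho-X,\qquad \mathbb E\,\widehat G_U(X)^2\preceq 3\big(\|\rho-X\|_F^2+d/N\big)I. \tag{4}$$

So $O(r\log d)$ Clifford bases suffice. This order cannot be improved.

**Theorem 5 (Lower bounds).** *Let $1\le r\le d$.*

*(a) Suppose a randomized learner adaptively chooses $k$ Clifford bases, receives the exact probabilities (1) for each, and outputs $\hat\rho$. Then some state $\rho$ of rank at most $r$ has*

$$\Pr\big(\|\hat\rho-\rho\|_1<1\big)\le \frac rd\,e^{12k/r}.$$

*(b) Let $d\ge16$ and $k\le r\log d/48$. There is a state of rank at most $r$ such that, with probability at least $1/2$ over $k$ independent uniform Clifford bases, a different state of rank at most $r$ has the same probabilities in all of them.*

For $r\le d^{0.99}$, random bases are therefore optimal up to a constant among all adaptive choices of Clifford bases. Some restriction on $r$ is needed for this comparison, since $d+1$ mutually unbiased Clifford bases determine every state.

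The bound (3) amplifies noise by a polynomial in $d$. Our second algorithm removes this loss. For a batch $B$ of bases, define

$$M_B(X;s,L)=\frac1{|B|}\sum_{U\in B}\operatorname{clip}_\gamma\big(\widehat G_U(X)\big),\qquad \gamma=6s\sqrt{|B|/L}.$$

A *block* consists of $C_1r$ independent uniform Clifford bases together with their data. We take $C_1=10^9$ and $c_0=10^{-3}$, and make no attempt to optimize constants.

> **Algorithm 2: Amortized refinement**
>
> **Input:** a Hermitian $X_0$ of rank at most $2r$, a scale $s_0$, and a number of epochs $J$.
>
> **Parameters:** $s_j=2^{-j}s_0$, $\;L_0=\log(32d)$, $\;Q=\lceil400(J+9L_0)\rceil$, $\;L_1=Q+\lceil\log(80d)\rceil$.
>
> **Data:** a supply of $Q$ blocks, and a holdout $B_{\rm h}$ of $L_1$ further blocks.
>
> For $j=0,\dots,J-1$, try $\ell=1,2,4,\dots$ until a candidate is accepted. Stop if the supply runs out.
>
> 1. Take $\ell$ unused blocks $B$ and set $W=\mathcal H(M_B(X_j;s_j,L_0))$. Let $V$ be the projector onto $\operatorname{range}(X_j)+\operatorname{range}(W)$.
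> 2. Let $\bar G$ be the average of $\widehat G_U(X_j)$ over one more unused block. Set $X'=(X_j+\mathcal T_V(\bar G))_{(2r)}$.
> 3. Set $M'=M_{B_{\rm h}}(X';s_j,L_1)$. If $\|X'-X_j\|_F\le2s_j$ and $\|\mathcal H(M')M'\|_F\le 3s_j/8$, accept and set $X_{j+1}=X'$.
>
> **Return:** the last iterate.

All measurements can be made in advance. Only the post-processing is adaptive.

**Theorem 6 (Convergence of Algorithm 2).** *Let $\rho$ be any state, and let $X_0$ be independent of the data. Suppose that*

$$\|\rho-X_0\|_F\le s_0,\qquad N\ge d/s_J^2,\qquad \tau\le c_0\sqrt r\,s_J.$$

*Then Algorithm 2 uses $O(r(J+\log d))$ bases. With probability at least $19/20$, it returns $X_J$ with $\|\rho-X_J\|_F\le s_J$.*

The output of Algorithm 1 is within a factor $\operatorname{poly}(d)$ of the target accuracy. Starting from it, $J=O(\log d)$ epochs suffice, however small $\epsilon$ is.

**Corollary 7.** *Let $\epsilon\in(0,1]$. Using $O(r\log d)$ independent uniform Clifford bases, one can compute in polynomial time a state $\hat\rho$ with*

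$$\|\hat\rho-\rho\|_F\le C\epsilon/\sqrt r\qquad\text{and}\qquad\|\hat\rho-\rho\|_1\le C\epsilon$$

*in each of the following cases.*

*(a) If $\tau\le\epsilon$, from $O(dr^2\log d/\epsilon^2)$ copies, with probability at least $9/10$.*

*(b) If $\rho$ has rank $r$ and $\lambda_r\ge\epsilon n/\sqrt r$, from $O(dr^2/\epsilon^2)$ copies, with probability at least $4/5$.*

When $\epsilon\ge d^{-O(1)}$, the convex program can be skipped without changing the order of the number of settings.

**Theorem 8 (Running time).** *The guarantee of Corollary 7(a) can be obtained from $O(r\log(d/\epsilon))$ bases, each measured $\lceil dr/\epsilon^2\rceil$ times, using $dr^2\operatorname{polylog}(d/\epsilon)$ arithmetic operations on the outcome counts.*

## 4 Appendix

We first prove the main theorems. The lemmas they use are stated and proved in Section 4.1.

**Proof of Theorem 3.** Let $\Pi$ be the projector onto the range of $X$. Put $\mathcal T=\mathcal T_\Pi$, and let $T$ be its range. Let $\Sigma=\operatorname{sign}(X)$, so that $\Sigma\in T$ and $\|\Sigma\|_F\le\sqrt r$. Set

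$$\Lambda=8\sqrt{vd^3}/\delta,\qquad L=\log(4\Lambda),\qquad k_0=\lceil3600\,vrL\rceil. \tag{5}$$

We use only the first $k_0$ bases. The conclusions of Lemmas 10 and 11 hold together, except with probability at most $\delta/2+(2d+2)e^{-L}\le\delta$.

Write $Z=X'-X$, $Z_\perp=Z-\mathcal TZ$, and $\mu=\max_t\|\mathcal D_{U_t}(Z)\|_F$. If $A$ is diagonal in some $U_t$, then $|\langle A,Z\rangle|\le\|A\|_F\,\mu$.

Apply Lemma 11 to $\mathcal TZ$, and let $A=\sum_tA_t$ be the resulting matrix. Then

$$\|\mathcal TZ\|_F^2=\langle A,Z\rangle-\langle A,Z_\perp\rangle\le\Lambda\|\mathcal TZ\|_F\,(\mu+\|Z_\perp\|_1),$$

and so

$$\|\mathcal TZ\|_F\le\Lambda(\mu+\|Z_\perp\|_1). \tag{6}$$

Now take $Y$ and $R=\Sigma-\mathcal TY$ from Lemma 10. Since $\|R\|_F\le e^{-L}=1/(4\Lambda)$, inequality (6) gives

$$\langle\Sigma,Z\rangle=\langle Y,Z\rangle-\langle Y,Z_\perp\rangle+\langle R,\mathcal TZ\rangle\ge-601vr\sqrt d\,\mu-\tfrac12\|Z_\perp\|_1-\tfrac14(\mu+\|Z_\perp\|_1).$$

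The matrix $\Sigma+\operatorname{sign}(Z_\perp)$ has spectral norm at most one. Pairing it with $X'$ gives $\|X'\|_1\ge\|X\|_1+\langle\Sigma,Z\rangle+\|Z_\perp\|_1$. Therefore

$$\tfrac14\|Z_\perp\|_1\le\|X'\|_1-\|X\|_1+602vr\sqrt d\,\mu.$$

Together with (6) and $\|Z\|_F\le\|\mathcal TZ\|_F+\|Z_\perp\|_1$, this proves (3). ∎

**Proof of Theorem 5.** Index the Hermitian Pauli matrices as $P_x$, $x\in\mathbb F_2^{2n}$. Two of them commute exactly when their indices are orthogonal under the symplectic form. A Clifford basis corresponds to a Lagrangian (maximal isotropic) subspace $S$, and its outcome distribution is equivalent to the list $(\operatorname{tr}\rho P_x)_{x\in S}$. Let $D$ be the power of two with $r/2<D\le r$, and define $q$ by $2^q=d/D$.

*(a)* Choose a uniformly random isotropic subspace $H$ of dimension $q$. The matrices $P_x$, $x\in H$, have $2^q$ joint eigenspaces, each of dimension $D$. Choose one uniformly, and let $\rho$ be its normalized projector. Then $\operatorname{tr}\rho P_x$ is a sign $\chi(x)$ for $x\in H$ and is zero otherwise. So a query $S$ reveals exactly $H\cap S$ and the signs on it. By averaging, it suffices to bound the success probability of a deterministic learner on this random state.

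Let $S_1,\dots,S_k$ be the queries, and put

$$K_i=\sum_{l\le i}(H\cap S_l),\qquad g_i=\dim K_i-\dim K_{i-1}.$$

Since $H\cap S_i=K_i\cap S_i$, the transcript is equivalent to the sequence $(K_i,\chi|_{K_i})$. Fix $g_1,\dots,g_k$ with sum $g\le q$. We count the transcripts with these increments.

Given the first $i-1$ answers, the query $S_i$ is fixed. Let $j=\dim K_{i-1}$. The quotient $K_i/K_{i-1}$ is a $g_i$-dimensional subspace of

$$\big((S_i\cap K_{i-1}^\perp)+K_{i-1}\big)/K_{i-1}.$$

This space is isotropic in $K_{i-1}^\perp/K_{i-1}$, so its dimension is at most $n-j$. The number of choices for $K_i$ is therefore at most

$$\prod_{l=0}^{g_i-1}\frac{2^{n-j-l}-1}{2^{l+1}-1}\le2^{-\binom{g_i}2}\prod_{l=0}^{g_i-1}(2^{n-j-l}-1).$$

There are $2^{g_i}$ choices for the new signs.

A given transcript can occur only if $H$ contains its final subspace $K$, with the prescribed signs. Conditioned on containing a fixed $l$-dimensional isotropic $K'$, the quotient $H/K'$ is a uniform isotropic subspace of $K'^\perp/K'$. By symmetry, it contains a given nonzero vector with probability $(2^{q-l}-1)/(4^{n-l}-1)$. So each transcript has probability at most

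$$2^{-g}\prod_{l=0}^{g-1}\frac{2^{q-l}-1}{4^{n-l}-1}.$$

Multiplying by the count, and using $(2^{q-l}-1)/(2^{n-l}+1)\le1/D$, we get

$$\Pr(g_1,\dots,g_k)\le\prod_iD^{-g_i}2^{-\binom{g_i}2}.$$

Since $\sum_{m\ge1}2^{m-1-\binom m2}<3$, it follows that

$$\mathbb E\,2^{\dim K_k-q}\le\frac Dd\Big(\sum_{m\ge0}(2/D)^m2^{-\binom m2}\Big)^k\le\frac Dd\Big(1+\frac6D\Big)^k\le\frac Dd\,e^{12k/r}. \tag{7}$$

For fixed $H$, all $2^{q-\dim K_k}$ eigenspaces that agree with $\chi$ on $K_k$ produce the same transcript, by induction over the queries. They are thus equally likely given $H$ and the transcript. Their states are at pairwise trace-norm distance $2$, so at most one is at distance less than $1$ from $\hat\rho$. Hence (7) bounds the success probability.

*(b)* First suppose $D\le\sqrt d$. By (7), $\Pr(K_k=H)\le d^{-1/2}d^{1/4}\le1/2$. If $K_k\ne H$, another eigenspace gives the same data. Averaging over $\rho$ yields a fixed state with the required property.

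Now suppose $D>\sqrt d$. Then $D\ge8$ and $k\le D\log D$. Fix $H$ and an eigenspace projector $\Pi$, and let $\rho=\Pi/D$. For $x\in H^\perp\setminus H$, the matrix $\Pi(I+P_x)/D$ is a state of rank $D/2$. Its difference from $\rho$ has Pauli support $x+H$. So it suffices to find a nonzero class of $H^\perp/H$ that meets no $S_i$.

The image of $S_i\cap H^\perp$ in $H^\perp/H$ is Lagrangian. It is uniformly distributed, because every symplectic map of $H^\perp/H$ lifts to one of $\mathbb F_2^{2n}$ preserving $H$. It contains a given nonzero class with probability $p=1/(D+1)$. It contains two given distinct nonzero classes with probability at most $p/(D/2+1)\le2p^2$.

Let $\Xi$ count the missed classes. Then

$$\mathbb E\,\Xi=(D^2-1)(1-p)^k\ge(D^2-1)e^{-k/D}\ge7,$$

and

$$\frac{\mathbb E\,\Xi^2}{(\mathbb E\,\Xi)^2}\le\frac17+\Big(\frac{1-2p+2p^2}{(1-p)^2}\Big)^k=\frac17+(1+D^{-2})^k\le\frac17+D^{1/D}<2.$$

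The second moment inequality gives $\Pr(\Xi>0)\ge1/2$. ∎

**Proof of Theorem 6.** Let $X$ be fixed, with $\|\rho-X\|_F\le3s$ for some $s\ge s_J$. By (4), $\mathbb E\,\widehat G_U(X)^2\preceq36s^2I$. Lemma 9 then gives

$$\Pr\Big(\|M_B(X;s,L)-(\rho-X)\|>18s\sqrt{L/|B|}\Big)\le2de^{-L}. \tag{8}$$

Take $\omega_j$ from Lemma 13, and put $\ell_j=\max(1,\omega_j^2L_0/r)$. Then $\omega_j\le3\sqrt r$ and $\sum_{j<J}\ell_j\le J+9L_0$.

*Step 1: one attempt.* Condition on the holdout and on all earlier attempts. Write $s=s_j$ and $\Delta=\rho-X_j$. Suppose $\|\Delta\|_F\le s$ and $\ell\ge\ell_j$. We show that $\|X'-\rho\|_F\le s/4$ with probability at least $7/8$.

By (8), with probability at least $15/16$ the matrix in line 1 is within $\theta=18s\sqrt{L_0/(\ell C_1r)}$ of $\Delta$ in spectral norm. Since $(I-V)X_j=0$,

$$E:=(I-V)\Delta(I-V)=(I-V)\rho(I-V)\succeq0.$$

Lemma 12 gives $\|E\|\le\|(I-W)\Delta\|\le3\theta+2\tau/r$.

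Let $P$ be the projector onto the range of $X_j$. Then $\|(I-P)\rho\|_F=\|(I-P)\Delta\|_F\le s$, so Lemma 13 gives $\operatorname{tr}E\le\operatorname{tr}((I-P)\rho)\le\omega_js$. Thus

$$\|E\|_F^2\le\|E\|\operatorname{tr}E\le\big(54/\sqrt{C_1}+6c_0\big)s^2.$$

The block in line 2 is independent of $V$, which has rank at most $6r$. By (2) and (4),

$$\mathbb E\|\mathcal T_V(\bar G-\Delta)\|_F^2\le\frac{12r\cdot6s^2}{C_1r}.$$

So this squared norm is at most $1152s^2/C_1$ with probability at least $15/16$.

Let $A=X_j+\mathcal T_V(\bar G)$. Then $A-\rho=\mathcal T_V(\bar G-\Delta)-E$, and the two terms are orthogonal. Our constants give $\|A-\rho\|_F\le s/10$. Since $X'$ is at least as close to $A$ as $\rho_{(2r)}$ is, inequality (10) gives

$$\|X'-\rho\|_F\le2\|A-\rho\|_F+\tau/\sqrt r\le s/4.$$

*Step 2: the holdout.* Call a decision in epoch $j$ *wrong* if it accepts a candidate with error above $s_j/2$, or rejects one with error at most $s_j/4$.

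Condition on the supply of $Q$ blocks. Each tested pair $(X',s_j)$ is determined by the string of earlier decisions, which has length less than $Q$. So the tested pairs belong to a list of fewer than $2^Q$ pairs that does not depend on the holdout.

Apply (8) to every listed pair with $\|\rho-X'\|_F\le3s_j$. Except with probability $2^Q\cdot2de^{-L_1}\le1/40$, all of them satisfy

$$\|M'-(\rho-X')\|\le\frac{18s_j}{\sqrt{C_1r}}\le\frac{s_j}{128\sqrt r}.$$

For these pairs, Lemma 12 shows that $\|\mathcal H(M')M'\|_F$ is within $s_j/8$ of $\|\rho-X'\|_F$.

On this event no decision is wrong, by induction. If all earlier decisions were right, then $\|\rho-X_j\|_F\le s_j$. A candidate with $\|X'-X_j\|_F>2s_j$ has error above $s_j$ and is rightly rejected. Any other candidate has error at most $3s_j$, so the threshold $3s_j/8$ decides correctly.

*Step 3: the budget.* Imagine that the supply is unlimited. Let $\Gamma$ count the blocks used by all attempts that begin before any wrong decision has been made. An attempt costs $\ell+1\le2\ell$ blocks.

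In epoch $j$, the attempts with $\ell<\ell_j$ cost at most $4\ell_j$ in total. Number the remaining attempts $i=0,1,\dots$. Attempt $i$ costs at most $2^{i+2}\ell_j$. It is counted only if the previous $i$ candidates all had error above $s_j/4$, which has probability at most $8^{-i}$ by Step 1. Hence

$$\mathbb E\,\Gamma\le10\sum_{j<J}\ell_j\le Q/40.$$

With probability at least $19/20$, both $\Gamma\le Q$ and the event of Step 2 hold. A first wrong decision would then occur within the first $Q$ blocks, which Step 2 excludes. So all $J$ epochs finish within the supply, and $\|\rho-X_J\|_F\le s_J$. The number of bases is $C_1r(Q+L_1)=O(r(J+\log d))$. ∎

**Proof of Corollary 7.** *(a)* Take $N=\lceil dr/\epsilon^2\rceil$. Run Algorithm 1 on $k_1=O(r\log d)$ bases, enough for Theorem 3 with $X=\rho_{(r)}$ and $\delta=1/50$. It suffices to minimize $F$ within additive error $\epsilon^2$, which takes polynomial time.

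We have $\mathbb EF(\rho)\le k_1/N\le C\epsilon^2$. So with probability at least $49/50$, both $F(\rho)$ and $F(\tilde\rho)$ are at most $C\epsilon^2$. In that case

$$\max_t\|\mathcal D_{U_t}(\tilde\rho-\rho_{(r)})\|_F\le C\epsilon,\qquad \|\tilde\rho\|_1-\|\rho_{(r)}\|_1=\tau\le\epsilon.$$

By (3), $\|\tilde\rho-\rho_{(r)}\|_F\le Cd^3\epsilon$. Hence $X_0=\tilde\rho_{(r)}$ satisfies $\|X_0-\rho\|_F\le2\|\tilde\rho-\rho_{(r)}\|_F+\tau\le Cd^3\epsilon$.

Run Algorithm 2 on new bases with $s_J=\epsilon/(c_0\sqrt r)$. Choose $J=O(\log d)$ large enough that $s_0=2^Js_J$ exceeds this initial error. Theorem 6 applies, and the total failure probability is at most $1/50+1/50+1/20<1/10$.

Let $\hat\rho$ be the Frobenius projection of $X_J$ onto the convex set of states. Then $\|\hat\rho-\rho\|_F\le s_J$. The matrix $\rho-\hat\rho$ is traceless, and its $i$-th largest eigenvalue is at most $\lambda_i$. Therefore

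$$\|\rho-\hat\rho\|_1=2\operatorname{tr}(\rho-\hat\rho)_+\le2\sqrt r\,\|\rho-\hat\rho\|_F+2\tau\le C\epsilon.$$

*(b)* The hypothesis forces $\epsilon\le1/n$. Run part (a) with accuracy $\epsilon\sqrt n$, so that $N=O(dr/(n\epsilon^2))$. This gives $X=X_J$ with error at most $s=s_J=O(\epsilon\sqrt{n/r})$.

Let $P$ be the projector onto the range of $X$, and let $\bar G$ average $\widehat G_U(X)$ over $rn$ new bases. As in Step 1 above,

$$X+\mathcal T_P(\bar G)-\rho=\mathcal T_P\big(\bar G-(\rho-X)\big)-(I-P)\rho(I-P).$$

By (2) and (4), the first term has expected squared norm at most $24s^2/n=O(\epsilon^2/r)$. Since $\rho\preceq\rho^2/\lambda_r$, the second has Frobenius norm at most

$$\operatorname{tr}((I-P)\rho)\le s^2/\lambda_r=O(\epsilon/\sqrt r).$$

Apply Markov's inequality with failure probability $1/10$, and project onto the states as before. The total number of copies is $O(rn)\cdot N=O(dr^2/\epsilon^2)$. ∎

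### 4.1 Supporting lemmas

For real $x$ we have $|x-\operatorname{clip}_\gamma(x)|\le x^2/(4\gamma)$ and $\operatorname{clip}_\gamma(x)^2\le x^2$. So any random Hermitian $G$ with $\mathbb EG^2\preceq\sigma^2I$ satisfies

$$\|\mathbb E\operatorname{clip}_\gamma(G)-\mathbb EG\|\le\frac{\sigma^2}{4\gamma},\qquad\mathbb E\operatorname{clip}_\gamma(G)^2\preceq\sigma^2I. \tag{9}$$

We also use the matrix Freedman inequality [24]. Let $M_t$ be Hermitian $d\times d$ martingale differences with $\|M_t\|\le\beta$ and $\|\sum_t\mathbb E_{t-1}M_t^2\|\le w$ almost surely. Then

$$\Pr\Big(\big\|\textstyle\sum_tM_t\big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2/2}{w+\beta u/3}\Big).$$

**Lemma 9 (Clipped sums).** *Let $G_1,\dots,G_k$ be an adapted sequence of Hermitian matrices with $\mathbb E_{t-1}G_t^2\preceq\sigma^2I$. Let $L>0$ and $\gamma=\sigma\sqrt{k/L}$. With probability at least $1-2de^{-L}$,*

$$\Big\|\sum_t\big(\operatorname{clip}_\gamma(G_t)-\mathbb E_{t-1}G_t\big)\Big\|\le3\sigma\sqrt{kL}.$$

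*Proof.* By (9), the conditional biases sum to at most $\sigma\sqrt{kL}/4$ in norm. Apply Freedman's inequality to the centered clipped matrices, with $\beta=2\gamma$, $w=k\sigma^2$ and $u=\frac52\sigma\sqrt{kL}$. The exponent is $-\frac{75}{64}L\le-L$. ∎

The next two lemmas use the notation of the proof of Theorem 3, including (5). In particular, $e^L\ge32d$.

**Lemma 10 (Certificate).** *With probability at least $1-(2d+1)e^{-L}$, there is $Y=\sum_{t\le k_0}Y_t$, with $Y_t$ Hermitian and diagonal in $U_t$, such that*

$$\|\Sigma-\mathcal TY\|_F\le e^{-L},\qquad\|Y-\mathcal TY\|\le\tfrac12,\qquad\sum_t\|Y_t\|_F\le601vr\sqrt d.$$

*Proof.* Put

$$a=\frac L{\sqrt r},\qquad\kappa=\frac1{6\sqrt{vk_0L}},\qquad\gamma=\frac1{6L}.$$

By (5), $vra\kappa\le1/360$ and $k_0a\kappa\ge10L$. Starting from $R_0=\Sigma$, define

$$B_t=\kappa\tanh(a\|R_{t-1}\|_F)\frac{R_{t-1}}{\|R_{t-1}\|_F},\qquad Y_t=\operatorname{clip}_\gamma\big(\mathcal G_{U_t}(B_t)\big),\qquad R_t=R_{t-1}-\mathcal TY_t,$$

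with $B_t=0$ if $R_{t-1}=0$. The third claim follows from $\|Y_t\|_F\le\gamma\sqrt d$.

For the second claim, apply Lemma 9 with $\sigma=\sqrt v\,\kappa$. It gives $\|Y-\sum_tB_t\|\le1/2$ with probability at least $1-2de^{-L}$. Each $B_t$ lies in $T$, so compressing by $I-\Pi$ on both sides gives $\|Y-\mathcal TY\|\le1/2$.

For the first claim, let $\phi(R)=\cosh(a\|R\|_F)-1$. This function is smooth, and its Hessian at $R$ is at most $a^2\cosh(a\|R\|_F)$ times the identity. Condition on the past. If $R=R_{t-1}$ is zero, then so is $R_t$. Otherwise write $z=a\|R\|_F$, $h=\tanh z$ and $\xi=\mathcal TY_t$. By (2), (9) and SV$(v)$,

$$a\|\xi\|_F\le\frac{\sqrt2}6,\qquad\|\mathbb E\xi-B_t\|_F\le\sqrt{2r}\,\frac{v\kappa^2h^2}{4\gamma}\le3vra\kappa^2h^2,\qquad\mathbb E\|\xi\|_F^2\le2vr\kappa^2h^2.$$

The first bound shows that the Hessian is at most $2a^2\cosh z$ on the segment from $R$ to $R-\xi$. Taylor's theorem gives

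$$\begin{aligned}\mathbb E\phi(R-\xi)&\le\phi(R)-a\sinh z\,\big(\kappa h-3vra\kappa^2h^2\big)+2vra^2\kappa^2h^2\cosh z\\&\le\phi(R)-a\kappa(1-5vra\kappa)\,h\sinh z\\&\le(1-a\kappa/2)\,\phi(R).\end{aligned}$$

Here we used $h\le1$, $h\cosh z=\sinh z$, and $h\sinh z\ge\cosh z-1$.

Since $\phi(R_0)\le e^L$, we obtain $\mathbb E\phi(R_{k_0})\le e^{-4L}$. Also $\|R\|_F^2\le2\phi(R)/a^2\le e^L\phi(R)$. By Markov's inequality, $\|R_{k_0}\|_F\le e^{-L}$ except with probability $e^{-L}$. Finally, $R_{k_0}=\Sigma-\mathcal TY$. ∎

**Lemma 11 (The bases span the tangent space).** *With probability at least $1-\delta/2-e^{-L}$, every $Z\in T$ can be written as $Z=\mathcal T(\sum_{t\le k_0}A_t)$, where $A_t$ is Hermitian and diagonal in $U_t$ and $\sum_t\|A_t\|_F\le\Lambda\|Z\|_F$.*

*Proof.* Let $\eta=1/(2vr)$. Define linear maps with domain $T$ by

$$\mathcal B_0=\mathrm{Id},\qquad\mathcal L_t=\eta\,\mathcal G_{U_t}\mathcal B_{t-1},\qquad\mathcal B_t=\mathcal B_{t-1}-\mathcal T\mathcal L_t.$$

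For fixed $Z\in T$, (2) and SV$(v)$ give

$$\mathbb E\|Z-\eta\mathcal T\mathcal G_U(Z)\|_F^2\le(1-2\eta+2vr\eta^2)\|Z\|_F^2=(1-\eta)\|Z\|_F^2.$$

Also $\mathbb E\|\mathcal G_U(Z)\|_F^2\le vd\|Z\|_F^2$. Summing over an orthonormal basis of $T$, we obtain the Hilbert–Schmidt bounds

$$\mathbb E\|\mathcal B_t\|_{\rm HS}^2\le d^2(1-\eta)^t,\qquad\mathbb E\|\mathcal L_t\|_{\rm HS}^2\le\eta^2vd^3(1-\eta)^{t-1}.$$

The first bound gives $\|\mathcal B_{k_0}\|_{\rm HS}\le1/2$, except with probability $4d^2e^{-1800L}\le e^{-L}$. The second gives $\mathbb E\sum_t\|\mathcal L_t\|_{\rm HS}\le2\sqrt{vd^3}$, so this sum is at most $\Lambda/2$, except with probability $\delta/2$.

On these events, $\mathcal T\sum_t\mathcal L_t=\mathrm{Id}-\mathcal B_{k_0}$ has an inverse of norm at most $2$. Take $A_t=\mathcal L_t(\mathrm{Id}-\mathcal B_{k_0})^{-1}Z$. ∎

For the last two lemmas, $\rho$ is an arbitrary state. Note that

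$$\lambda_{2r+1}\le\tau/r,\qquad\|\rho-\rho_{(2r)}\|_F\le\sqrt{\lambda_{2r+1}\tau}\le\tau/\sqrt r. \tag{10}$$

**Lemma 12 (Head projection of a noisy residual).** *Let $\Delta=\rho-X$, where $X$ is Hermitian of rank at most $2r$. Suppose $\|M-\Delta\|\le\theta$, and let $W=\mathcal H(M)$. Then*

$$\|(I-W)\Delta\|\le3\theta+2\tau/r,\qquad\|WM-\Delta\|_F\le8\sqrt r\,\theta+5\tau/\sqrt r.$$

*Proof.* The matrix $\rho_{(2r)}-X$ has rank at most $4r$. By (10), $\sigma_{4r+1}(\Delta)\le\tau/r$ and $\|\Delta-\Delta_{(4r)}\|_F\le\tau/\sqrt r$. Hence $\sigma_{4r+1}(M)\le\theta+\tau/r$, and the first claim follows from Definition 2.

Bound the top $4r$ singular values of $(I-W)\Delta$ by the first claim, and the others by those of $\Delta$. This gives

$$\|(I-W)\Delta\|_F\le2\sqrt r\,(3\theta+2\tau/r)+\tau/\sqrt r.$$

Adding $\|W(M-\Delta)\|_F\le2\sqrt r\,\theta$ proves the second claim. ∎

**Lemma 13 (Amortization over scales).** *Let $s_j=2^{-j}s_0$, and suppose $\tau\le c_0\sqrt r\,s_J$. There are nonnegative numbers $\omega_0,\dots,\omega_J$, depending only on $s_0$ and the spectrum of $\rho$, with $\sum_j\omega_j^2\le9r$, such that every orthogonal projector $P$ satisfies*

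$$\|(I-P)\rho\|_F\le s_j\quad\Longrightarrow\quad\operatorname{tr}((I-P)\rho)\le\omega_js_j.$$

*Proof.* Let $f$ be the nondecreasing step function on $[0,r]$ that takes the values $\lambda_r,\dots,\lambda_1$ on consecutive unit intervals. For every $j\ge0$, let $t_j$ be the largest $t\in[0,r]$ with $\int_0^tf^2\le s_j^2$.

Let $e_i$ be the eigenvectors of $\rho$. Given $P$, let $x$ be the step function equal to $\|(I-P)e_i\|^2\in[0,1]$ on the interval belonging to $\lambda_i$. The hypothesis gives $\int f^2x\le s_j^2$, and we have $\operatorname{tr}((I-P)\rho)\le\int fx+\tau$.

We claim that $\int fx\le\int_0^{t_j}f$. This is clear if $t_j=r$. Otherwise $\int_0^{t_j}f^2=s_j^2$, and the right limit $y$ of $f$ at $t_j$ is positive. By monotonicity of $f$,

$$f\cdot\big(x-\mathbf 1_{[0,t_j]}\big)\le\frac{f^2}y\,\big(x-\mathbf 1_{[0,t_j]}\big)\quad\text{almost everywhere}.$$

The right side has nonpositive integral, which proves the claim.

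The function $f$ vanishes almost everywhere on $[0,\lim_lt_l]$. So by Cauchy–Schwarz,

$$\int_0^{t_j}f\le\sum_{l\ge j}s_l\sqrt{t_l-t_{l+1}}=\alpha_js_j,\qquad\text{where }\alpha_j=\sum_{l\ge j}2^{j-l}\sqrt{t_l-t_{l+1}}.$$

A second application gives $\alpha_j^2\le2\sum_{l\ge j}2^{j-l}(t_l-t_{l+1})$, and hence $\sum_j\alpha_j^2\le4r$.

Set $\omega_j=\alpha_j+\tau/s_j$. Since $\sum_{j\le J}\tau^2/s_j^2\le\frac43c_0^2r\le r$, the triangle inequality in $\ell_2$ gives $\sum_j\omega_j^2\le9r$. ∎

### 4.2 Verification of SV

**Proof of Theorem 4.** A uniform vector $u$ of a uniform Clifford basis is a uniform stabilizer state. These states form a projective 3-design [25]. That is, for $m\le3$,

$$\mathbb E\,(uu^*)^{\otimes m}=\frac{\sum_{\pi\in S_m}\pi}{d(d+1)\cdots(d+m-1)},$$

where $\pi$ permutes the tensor factors. Taking partial traces, for Hermitian $Z$ with traceless part $Z_0$ we get

$$\mathbb E\,\mathcal D_U(Z)=\frac{Z+\operatorname{tr}(Z)I}{d+1},\qquad\mathbb E\,\mathcal D_U(Z_0)^2=\frac{\|Z_0\|_F^2I+2Z_0^2}{(d+1)(d+2)}.$$

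Define $\mathcal G_U(Z)=(d+1)\mathcal D_U(Z)-\operatorname{tr}(Z)I$, as in [1]. This matrix is diagonal in $U$ and has mean $Z$. Since $\mathcal G_U(Z)-Z=(d+1)\mathcal D_U(Z_0)-Z_0$,

$$\mathbb E\,\mathcal G_U(Z)^2=Z^2+\frac{d+1}{d+2}\big(\|Z_0\|_F^2I+2Z_0^2\big)-Z_0^2\preceq3\|Z\|_F^2I.$$

Next,

$$\widehat G_U(X)=\mathcal G_U(\rho-X)+(d+1)\big(\widehat D_U-\mathcal D_U(\rho)\big).$$

Given $U$, the second term is centered and diagonal, and $\operatorname{Var}(\hat p_{U,b})\le p_{U,b}/N$. So the cross terms vanish in expectation. The expected square of the second term is at most

$$\frac{(d+1)^2}N\,\mathbb E\,\mathcal D_U(\rho)=\frac{d+1}N(I+\rho)\preceq\frac{3d}NI.$$

This proves (4). ∎

### 4.3 Running time analysis

**Proof of Theorem 8.** Run Algorithm 2 from $X_0=0$, with $s_J=\epsilon/(c_0\sqrt r)$ and the least $J\ge0$ such that $2^Js_J\ge1$. Then $Q=O(\log(d/\epsilon))$. Theorem 6 applies, and we finish by projecting onto the states as in Corollary 7(a).

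*Head projections.* We use subspace iteration. If $4r\ge d$, take $W=I$. Otherwise let $\Omega$ be a $d\times4r$ complex Gaussian matrix, let $p$ be odd, and let $W$ be the projector onto the range of $M^p\Omega$. Theorems 9.1 and 9.2 of [26] give

$$\|(I-W)M\|\le\big(1+\|\Omega_2\Omega_1^{-1}\|^2\big)^{1/(2p)}\sigma_{4r+1}(M).$$

Here $\Omega_1$ and $\Omega_2$ hold the coordinates of $\Omega$ along the top $4r$ and the remaining singular vectors of $M$.

The norm of each row of $\Omega_1^{-1}$ is distributed as the reciprocal modulus of a standard complex Gaussian. So $\|\Omega_2\Omega_1^{-1}\|\le(dQ)^C$, except with probability $1/(200Q)$. Thus $p=O(\log(dQ))$ suffices for Definition 2.

For the analysis, fix the random seeds in advance and replace any failed call by an exact eigendecomposition. Theorem 6 applies to this modified run. There are at most $2Q$ calls, so it agrees with the actual run with probability at least $0.99$.

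*Cost.* A Clifford unitary has a circuit of $O(n^2)$ gates [27], so it can be applied to a vector in $O(n^2d)$ operations. We store the iterates in factored form, and store $\widehat G_U(X)$ by its diagonal in the basis $U$. Computing and clipping this diagonal costs $O(rn^2d)$. Multiplying a batch average by a $d\times O(r)$ matrix therefore costs $O(|B|rn^2d)$.

The matrix $\mathcal T_V(\bar G)=V\bar G+\bar GV-V\bar GV$ has rank $O(r)$ and needs one such product. Each orthogonalization or rank truncation costs $O(dr^2)$. There are at most $Q$ attempts, each with $O(p)$ products and $|B|=O(rQ)$. The total is $dr^2\operatorname{polylog}(d/\epsilon)$.

The final projection onto the states changes only eigenvalues. Its output is stored as a matrix of rank $O(r)$ plus a multiple of the identity. ∎
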